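# A Square-Root Law for Learning Sparse Causal Skeletons from Biased Episodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data are collected in episodes, each episode may cover only part of a population, picked by an unknown rule. We determine how much causal structure is lost if all we know about this rule is that it keeps at least a fraction $\alpha$. We consider networks on $M$ variables with bounded degree, conditional densities bounded above and below, and a fixed margin of adjacency-faithfulness. Unbiased data determine their skeleton exactly. Under arbitrary selection, we show that a penalized code length recovers the skeleton from one sufficiently large episode up to $O(\sqrt{M\log(e/\alpha)})$ edges. This rate is optimal. For every $\alpha_0<1$ and suitable values of the class constants, every method makes $\Omega(\sqrt{M\log(1/\alpha)})$ errors in the worst case for all $e^{-M}\le\alpha\le\alpha_0$, even with unlimited data. The same quantity is the worst-case Kullback–Leibler separation needed to tell a change of context from selection, and an online procedure attains it. The guarantees are statistical and assume exact minimization of the score.

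**Keywords:** causal discovery, selection bias, episodic data, minimax rates

## 1 INTRODUCTION

Data for causal discovery rarely represent a whole population. Consider a large sensor network that reports once a month. Each report covers a single season, and readings may be dropped for reasons that involve any of the sensors. Dependences in a report can therefore be artifacts, real dependences can vanish, and two reports can disagree although the system has not changed.

Mian, Mameche and Vreeken [12] formalize this situation. Each *episode* comes from an unknown *context* with its own causal network, and is drawn conditionally on a hidden selection variable. Their guarantees rest on two assumptions. Selection must be *ignorable*, so that it does not distort the mechanisms, and *detectable*, so that it does not erase differences between contexts. They leave non-ignorable selection as a direction for future work.

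Without such assumptions, exact recovery is impossible, and two quantitative questions remain. How many edges can selection hide? How large a change of context can it conceal?

Conditioning on an event of probability $\alpha$ moves a distribution by at most $\log(1/\alpha)$ nats. One might therefore expect that, in a sparse network with strong edges, neither answer depends on the number $M$ of variables. We show that this is false. For bounded-degree networks with densities bounded above and below and a fixed edge margin, both answers have worst-case order

$$\sqrt{M\log(1/\alpha)} .$$

In particular, for suitable class constants, losing one percent of the population can hide on the order of $\sqrt M$ edges, each of which has constant strength in the full population. On the other hand, an episode that represents only an $e^{-o(M)}$ fraction of the population still reveals all but $o(M)$ edges.

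**Contributions.** For this class of networks, we

- bound the Kullback–Leibler divergence between networks on *different* graphs by their Rényi divergence of order $1/2$, without assuming decay of correlations (Theorem 3.3),
- deduce a finite-sample guarantee for a penalized code length under arbitrary selection (Theorem 3.5),
- construct faithful networks that match this guarantee up to a constant factor (Theorem 3.6), which is our main result, and
- assign episodes to contexts online at the optimal worst-case separation (Theorem 4.1).

We first fix notation, then state the theory and the algorithm, and finally discuss related work. The main proofs are in Appendix A.

## 2 PRELIMINARIES

### 2.1 Notation and Problem Setting

We observe episodes $E_1,E_2,\dots$, each a table over the variables $X=(X_1,\dots,X_M)$. Variable $X_j$ may be discrete or continuous. Its range is a standard Borel space with a reference probability measure $\nu_j$, which is uniform for finite alphabets. Densities are taken with respect to $\nu=\bigotimes_j\nu_j$, and logarithms are natural. Each episode belongs to one context. Neither this assignment nor the number of contexts is known.

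**Problem Statement (Informal).** *From episodes selected by unknown rules, recover the contexts and as much of each causal network as any method can.*

### 2.2 Causal Discovery

A *network* $(G,P)$ consists of a directed acyclic graph (DAG) $G$ with $|G|$ edges and a density $p(x)=\prod_j p_j(x_j\mid x_{pa_j})$. The *family* of $j$ is $\{j\}\cup pa_j$. A *v-structure* is a pair of edges $i\to k\leftarrow j$ with $i,j$ non-adjacent. We compare graphs by two distances:

- $\mathrm{sk}(G,G')$ counts the pairs that are adjacent in exactly one graph.
- $m(G,G')$ adds to this the number of v-structures present in exactly one graph.

A network is *$\gamma$-adjacency-faithful* [17, 19] if

$$I_P(X_i;X_j\mid X_Z)\ge\gamma$$

for every edge $ij$ and every set $Z$ of at most $\Delta$ other variables, where $\Delta$ bounds the degree. Without selection, conditional independence tests then recover the skeleton exactly.

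### 2.3 Information-theoretic Causal Discovery

Besides the Kullback–Leibler divergence $\mathrm{KL}$, we use

$$D_{1/2}(P,P')=-2\log\int\sqrt{pp'}\,d\nu,\qquad \rho(P,P')=\sqrt{\mathrm{Var}_\nu\log(p/p')} .$$

The first is the Rényi divergence of order $1/2$. The second is a metric.

We score a candidate network on an episode $E$ with $n$ rows by

$$L_\lambda(E;G',P')=-\sum_{x\in E}\log p'(x)+\lambda n|G'| . \tag{1}$$

This is a description length in which the cost of an edge grows linearly in $n$. We minimize it over a finite class $\mathcal M$ of networks. We say that $\mathcal M$ *covers* $(G,P)$ if it contains a network $(G,\tilde P)$ with $\log(p/\tilde p)\le1$ everywhere.

## 3 THEORY

### 3.1 Causal Model

Call a network *regular* if every node has at most $\Delta$ neighbors and $\delta\le p_j\le1/\delta$ for all $j$. All members of $\mathcal M$ are taken to be regular.

**Assumption 3.1 (Contexts).** The network of each context is regular and $\gamma$-adjacency-faithful.

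Contexts may differ in both graphs and mechanisms. We restrict only the amount of selection.

**Assumption 3.2 (Selection budget).** The joint law of an episode with $n$ rows from a context with distribution $P$ is at most $e^{nh}P^{\otimes n}$.

In the model of [12], rows are drawn independently from $P(X\mid S=s)$. If $P(S=s)\ge\alpha$, the assumption holds with $h=\log(1/\alpha)$, however $S$ depends on $X$. It also holds if someone inspects $n'$ unbiased rows and keeps any $n$ of them. A union bound over subsets then gives $h=\log(en'/n)$.

### 3.2 Guarantees

Biased data tell us about $P$ only up to a ball in $D_{1/2}$, whereas a missed edge is paid for in $\mathrm{KL}$. Our first result connects the two. It does not require faithfulness.

**Theorem 3.3 (Comparison of divergences).** *There is $C=C(\Delta,\delta)$ such that any two regular networks $(G,P)$ and $(G',P')$ satisfy*

*(a) $\rho(P,P')^2\le C\,D_{1/2}(P,P')$ and $\mathrm{KL}(P\|P')\le C\sqrt M\,\rho(P,P')$;*

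*(b) $\mathrm{KL}(P\|P')\le C\Big(D_{1/2}(P,P')+\sqrt{m(G,G')\,D_{1/2}(P,P')}\Big)$.*

Suppose two contexts yield the same selected density $q$, each with selection probability at least $\alpha$. Then $p,p'\ge\alpha q$, so $D_{1/2}\le2\log(1/\alpha)$. Sufficiently different contexts are therefore detectable under every selection rule.

**Corollary 3.4 (Detectability).** *If two regular networks yield the same selected distribution with selection probabilities at least $e^{-h}$, then*

$$\mathrm{KL}(P\|P')\le 2C\big(h+\sqrt{m(G,G')\,h}\big).$$

Thus selection conceals only $O(h)$ nats of a change that preserves the Markov equivalence class. Any larger effect requires a change of structure.

**Theorem 3.5 (Upper bound).** *Let an episode with $n$ rows from $(G,P)$ satisfy Assumptions 3.1 and 3.2. Suppose $\mathcal M$ covers $(G,P)$ and $n\ge\log(|\mathcal M|/\epsilon)$. Set $\lambda=\sqrt{(h+1)/M}$. With probability at least $1-\epsilon$, every minimizer $(\hat G,\hat P)$ of (1) satisfies*

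$$\mathrm{sk}(\hat G,G)+\mathrm{KL}(P\|\hat P)\le C_1\sqrt{M(h+1)},\qquad \rho(P,\hat P)\le C_1\sqrt{h+1},$$

*where $C_1$ depends only on $\Delta,\delta,\gamma$.*

### 3.3 Optimality

We now show that the factor $\sqrt M$ is unavoidable.

**Theorem 3.6 (Lower bound).** *For every $\alpha_0\in(0,1)$ there are a finite alphabet and constants $\Delta,\delta,\gamma,c>0$ with the following property. For all $M\ge160$ and $e^{-M}\le\alpha\le\alpha_0$, there are two faithful networks $(G,P)$ and $(G',P')$ satisfying Assumption 3.1, and a selection rule for each that keeps at least a fraction $\alpha$, such that*

$$P(X\mid S=1)=P'(X\mid S=1),$$

*while both $\mathrm{sk}(G,G')$ and $\mathrm{KL}(P\|P')$ are at least $c\sqrt{M\log(1/\alpha)}$.*

The construction imitates a supersaturated vapor. About $\sqrt M$ binary units evolve for about $\sqrt M$ steps, while their interactions are slowly switched on and off. Because the change is slow, running time forward or backward gives almost the same distribution. In the forward network, however, a single coin may seed an avalanche that flips a constant fraction of the units in one step. We attach a pair of probe variables to many of these units. The avalanche makes each pair dependent under every conditioning set, so the forward network needs an edge there. The backward network needs none. Selection discards the avalanches.

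Any estimate is at distance at least $\mathrm{sk}(G,G')/2$ from one of the two graphs. Combining this with Theorem 3.5 for $\epsilon=1/M$ and the class of Section 4.3 gives the following.

**Corollary 3.7 (Square-root law).** *Fix $\alpha_0$ and the alphabet and constants of Theorem 3.6. Let $M\ge160$ and $e^{-M}\le\alpha\le\alpha_0$. From $n\ge C_2M\log M$ independent selected rows, with $C_2$ a sufficiently large constant, the minimax expected skeleton error is*

$$\Theta\big(\sqrt{M\log(1/\alpha)}\big).$$

*The worst case is over all networks satisfying Assumption 3.1 and all selection rules that keep at least a fraction $\alpha$.*

## 4 ALGORITHM

### 4.1 Overview

Two episodes from one context can have disjoint supports, so a test for equal distributions cannot decide whether they belong together. We instead compare their *fitted networks* in the metric $\rho$.

**Algorithm 1: ATLAS** $(\mathcal M,\lambda,\tau)$

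Start with an empty list of networks. For each new episode $E_i$:

1. Find a minimizer $(\hat G_i,\hat P_i)$ of $L_\lambda(E_i;\cdot)$ over $\mathcal M$.
2. If a stored network is within $\rho$-distance $\tau$ of $\hat P_i$, assign $E_i$ to its context.
3. Otherwise, open a new context for $E_i$ and store $(\hat G_i,\hat P_i)$.

The algorithm keeps one network per context and never revisits earlier data.

### 4.2 Consistency

**Theorem 4.1 (Online recovery of contexts).** *Suppose Assumptions 3.1 and 3.2 hold, $\mathcal M$ covers every context, and $E_i$ has at least $\log(i(i+1)|\mathcal M|/\epsilon)$ rows. Use $\lambda=\sqrt{(h+1)/M}$ and $\tau=2C_1\sqrt{h+1}$. Suppose any two contexts have KL divergence at least $5CC_1\sqrt{M(h+1)}$ in at least one direction.*

*Then, with probability at least $1-\epsilon$, ATLAS partitions the episodes correctly at all times, and every stored network satisfies the bounds of Theorem 3.5.*

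By Theorem 3.6, the required separation is optimal up to a constant factor in the worst case. At a smaller multiple of $\sqrt{Mh}$, two contexts can produce identically distributed episodes.

### 4.3 Instantiation

For finite alphabets, take all DAGs of degree at most $\Delta$. For each family, use a net of admissible conditional tables with accuracy $1/M$ in the supremum norm of $\log p_j$. This class covers every regular network and has $\log|\mathcal M|=O(M\log M)$. The distance $\rho$ takes $O(M)$ arithmetic operations, since only overlapping families contribute covariances.

For uniformly Lipschitz conditional densities on $[0,1]$, the same construction gives $\log|\mathcal M|=O(M^{\Delta+2})$.

## 5 RELATED WORK

**Selection Bias.** FCI [18] is sound under selection, but may return a complete graph when selection depends on all variables. Recoverability theory [1] gives graphical conditions for removing the bias. Exact identification is also known for functional models under outcome-dependent selection [21] and for additive noise models under deterministic truncation [16]. Dai et al. [6] study selection together with interventions. These works use the form or location of the selection, or additional experiments. We use only its probability and obtain a minimax rate.

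**Different Contexts.** Our setting is that of Mian et al. [12], without ignorability or assumed detectability. Nanavati et al. [13] recognize selection through dependent mechanism shifts, assuming that the underlying shifts are sparse and independent. Theorem 4.1 instead needs a separation between contexts, whose optimal order we determine.

**Divergences between Networks.** Daskalakis and Pan [7] bound the Hellinger distance by local terms for networks on a common DAG or on two trees. Cheng et al. [3] learn the parameters of a known DAG from corrupted samples. Theorem 3.3 concerns two arbitrary bounded-degree DAGs, and remains informative when the distributions barely overlap.

**Techniques.** The step from the score to $D_{1/2}$ adapts the argument of Barron and Cover [2]. Theorem 3.3(b) builds on Chickering's analysis of covered edges [4]. The lower bound combines four known ideas: reversibility of parallel logistic updates [14], comparison of forward and reversed protocols [5], error correction by expanders [10, 15], and exchange of clusters between two independent copies [20]. We know of no earlier use of them to limit causal identifiability.

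## 6 DISCUSSION AND CONCLUSION

For regular networks with an adjacency margin, the worst-case price of arbitrary selection has order $\sqrt{M\log(1/\alpha)}$. It governs both the edges that cannot be recovered and the context changes that cannot be seen.

The results have several limits. Regularity excludes hubs and untruncated Gaussian noise. The structural guarantee concerns the skeleton, and the penalty requires an upper bound on $h$. We report no experiments, and we leave open whether a polynomial-time method attains the rate.

The lower bound is a worst-case construction with large constants. Its networks are faithful, but their uniform margin concerns edges only. It does not cover the smaller class in which unshielded triples must have a uniform margin as well.

## REFERENCES

[1] E. Bareinboim, J. Tian, J. Pearl. Recovering from selection bias in causal and statistical inference. *AAAI*, 2014.

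[2] A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37, 1991.

[3] Y. Cheng, I. Diakonikolas, D. Kane, A. Stewart. Robust learning of fixed-structure Bayesian networks. *NeurIPS*, 2018.

[4] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[5] G. Crooks. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *J. Stat. Phys.* 90, 1998.

[6] H. Dai et al. When selection meets intervention: Additional complexities in causal discovery. *ICLR*, 2025.

[7] C. Daskalakis, Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017.

[8] B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[9] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS* 43, 2006.

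[10] A. Makur, E. Mossel, Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Trans. Inf. Theory* 66, 2020.

[11] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[12] O. Mian, S. Mameche, J. Vreeken. Learning causal networks from episodic data. *KDD*, 2024.

[13] P. Nanavati, J. Vreeken, D. Kaltenpoth. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834, 2026.

[14] P. Peretto. Collective properties of neural networks: A statistical physics approach. *Biol. Cybern.* 50, 1984.

[15] N. Pippenger. On networks of noisy gates. *FOCS*, 1985.

[16] Y. Qiu, F. Montagna, S. Huang, F. Locatello. Causal discovery under hard selection bias: A new robust score-matching approach. arXiv:2610.18075, 2026.

[17] J. Ramsey, P. Spirtes, J. Zhang. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.

[18] P. Spirtes, C. Meek, T. Richardson. Causal inference in the presence of latent variables and selection bias. *UAI*, 1995.

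[19] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41, 2013.

[20] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Commun. Math. Phys.* 152, 1993.

[21] K. Zhang, J. Zhang, B. Huang, B. Schölkopf, C. Glymour. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*, 2016.

## A THEORY

### A.1 Proof of Theorem 3.3(a)

In A.1 and A.2, constants depend only on $\Delta$ and $\delta$. We write $\|\cdot\|$ for the $L^2(\nu)$ norm and $p_U$ for the marginal density of $X_U$. We use three facts.

**(F1)** Suppose a density is proportional to a product of factors bounded above and below, and each variable occurs in boundedly many factors. Then the conditional density of boundedly many variables given all others is bounded above and below. By averaging, the same holds given any subset of the others, including the empty set.

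**(F2)** For probability densities $f,g$ bounded above and below, the quantities $\mathrm{KL}(f\|g)$, $\|f-g\|^2$, $\|\sqrt f-\sqrt g\|^2$ and $\|\log(f/g)\|^2$ agree up to constant factors. Indeed, $f\log(f/g)-f+g$ is pointwise comparable to $(f-g)^2$.

**(F3)** Every $f\in L^2(\nu)$ has an orthogonal decomposition $f=\sum_U f_U$, linear in $f$, where $f_U$ depends only on $x_U$ [8]. If $f$ depends only on $x_V$, then $f_U=0$ unless $U\subseteq V$. With $\mathbb E_j$ integrating out $x_j$ under $\nu_j$,

$$\mathrm{Var}_\nu f=\sum_{U\ne\emptyset}\|f_U\|^2\le\mathcal I(f):=\sum_j\|f-\mathbb E_jf\|^2 .$$

By Cauchy–Schwarz, any two distributions $P,Q$ with bounded densities satisfy

$$|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{\mathrm{Var}_\nu f}\,\Big(\sum_{U\ne\emptyset:\,f_U\ne0}\|p_U-q_U\|^2\Big)^{1/2}. \tag{2}$$

Now set $F=\log(p/p')$ and $H=D_{1/2}(P,P')$. Let $Q$ have density $q\propto\sqrt{pp'}$. Then

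$$\mathrm{KL}(Q\|P)+\mathrm{KL}(Q\|P')=H,$$

and (F1) applies to $P$, $P'$ and $Q$.

Join two variables if they share a family in $G$ or $G'$. This graph has bounded degree, so it has a proper coloring with $O(1)$ colors. Let $p_j^*,p_j'^*,q_j^*$ be the conditionals of $X_j$ given all other variables. Each depends on boundedly many variables.

Under all three distributions, the variables of one color are independent given the rest. The chain rule therefore gives $\sum_j\mathbb E_Q\mathrm{KL}(q_j^*\|p_j^*)\le\mathrm{KL}(Q\|P)$ within each color, and likewise for $P'$. By (F1), (F2) and the triangle inequality,

$$\sum_j\|\log(p_j^*/p_j'^*)\|^2\lesssim H .$$

The function $F-\log(p_j^*/p_j'^*)$ does not depend on $x_j$. Hence

$$\rho^2\le\mathcal I(F)\lesssim H. \tag{3}$$

For the second claim, $\mathbb E_{P'}F\le0$ gives $\mathrm{KL}(P\|P')\le\mathbb E_PF-\mathbb E_{P'}F$. Apply (2). Only the $O(M)$ subsets of families contribute, each by $O(1)$. ∎

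### A.2 Proof of Theorem 3.3(b)

Write $m=m(G,G')$. Call an edge *reversed* if it occurs in both graphs with opposite directions.

An edge $j\to i$ is *covered* if $pa_i=pa_j\cup\{j\}$. Flipping a covered edge preserves acyclicity, the skeleton, the v-structures and the set of distributions that factorize [4]. We flip reversed edges that are covered in $G'$ until none remain. Each flip removes one reversed edge, so this terminates. By (F1), the conditionals of $P'$ stay bounded above and below.

Let $W$ contain the vertices of all edges and v-structures present in only one graph, so that $|W|\le3m$. Let $R$ contain the endpoints of reversed edges. A *component* is a connected component of the reversed edges. Call $j\in R$ *deep* if its distance from $W$ in the union of the skeletons exceeds $\Delta+1$.

We repeatedly use the following observation.

$(\ast)$ Let $uv$ be reversed, with $u,v\notin W$. In the graph where $u\to v$, every other parent of $v$ is adjacent to $u$. Otherwise, that graph alone would have a v-structure at $v$.

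**Lemma A.1.** *In either graph, the family of a deep vertex is a clique contained in $R$. The deep vertices split into $O(m)$ directed paths $j_1\to j_2\to\cdots$ of $G$, along which the $G$-parents of $j_{r+1}$ lie in the $G$-family of $j_r$.*

*Proof.* We first show that every $j\in R$ at distance at least two from $W$ has a $G$-child in its component. Suppose not. Then every reversed edge at $j$ points into $j$ in $G$. Among these edges, choose $i\to j$ with $i$ earliest in a topological order of $G'$.

- Let $w\to j$ in $G'$. This edge is not reversed, so $(\ast)$ makes $w$ adjacent to $i$. Acyclicity gives $w\to i$ in $G'$.
- Let $w\to i$ in $G'$, with $w\ne j$. By $(\ast)$, $w$ is adjacent to $j$. Suppose $j\to w$ in $G'$. By the choice of $i$, this edge is not reversed. Then $i\to j\to w$ in $G$, so $iw$ is reversed and $w$ is a $G$-child of $j$ in its component. This is excluded, so $w\to j$ in $G'$.

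Thus $j\to i$ is covered in $G'$, a contradiction.

It follows that the $G$-last vertex of each component is within distance one of $W$. A deep vertex $j$ therefore starts a simple path $j=v_0,\dots,v_\Delta$ of reversed edges that avoids $W$.

Suppose $w\to v_k$ in both graphs. By $(\ast)$, $w$ is adjacent to $v_{k+1}$. By acyclicity, $w\to v_{k+1}$ in the graph where $v_k\to v_{k+1}$. If $w\notin R$, this holds in both graphs. So a parent of $j$ outside $R$ would have $\Delta+1$ children, which is impossible.

Likewise, a common v-structure $w\to v_k\leftarrow w'$ yields $w\to v_{k+1}\leftarrow w'$ in one graph, and hence in both. This again gives $w$ too many children. The first claim follows.

For a deep $j$, let $c$ be its $G$-earliest child in $R$. If $c$ is deep, then $j$ is its last parent, because a later parent would be an earlier child of $j$ in $R$. Hence $j\mapsto c$ is injective where $c$ is deep, and all other parents of $c$ are parents of $j$. This map splits the deep vertices into paths. Each path ends within distance $\Delta+2$ of $W$, so there are $O(m)$ of them. ∎

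Order the variables topologically for $G$ and put

$$u_j=\mathbb E_Q\,\mathrm{KL}\big(Q(X_j\mid X_{<j})\,\|\,p_j\big).$$

Define $u_j'$ in the same way for $(G',P')$. The chain rule gives $\sum_j(u_j+u_j')=H$. By convexity, conditioning $Q$ on fewer predecessors, while keeping the parents, does not increase these quantities.

**Marginals along a path.** Let $U_r$ be the $G$-family of $j_r$, and put $b_r=\|\sqrt{p_{U_r}}-\sqrt{q_{U_r}}\|$. The block $B=\{j_{r+1},\dots,j_{r+\Delta+1}\}$ contains $U_{r+\Delta+1}$, since any other member of that family would be a parent of the whole block.

Under $P$, the conditional density of $X_B$ given $X_{U_r}$ is $\prod_{j\in B}p_j\ge\kappa:=\delta^{\Delta+1}$. This kernel ignores its input with probability $\kappa$. By joint convexity and data processing, it contracts squared Hellinger distance by the factor $1-\kappa$.

The corresponding kernel of $Q$ has expected KL divergence at most $\sum_{j\in B}u_j$ from it. Squared Hellinger distance is at most KL, so

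$$b_{r+\Delta+1}\le\sqrt{1-\kappa}\;b_r+\Big(\sum_{j\in B}u_j\Big)^{1/2}.$$

As $b_r\le\sqrt2$, we obtain $\sum_rb_r^2\lesssim1+\sum_ru_{j_r}$. Summing over all paths,

$$\sum_{\text{paths}}\sum_r b_r^2\lesssim m+H. \tag{4}$$

**Splitting the likelihood ratio.** Let $f_j=\log(p_j/p_j')$. Write $F=F_0+F_1$, where $F_0$ sums the $f_j$ with $pa_j=pa_j'$.

For such $j$, compare both mechanisms with $Q(X_j\mid X_{pa_j})$. This gives $\mathbb E_Qf_j\ge-u_j$. By (F1) and (F2), it also gives $\mathbb E_Pf_j\lesssim\|f_j\|^2\lesssim u_j+u_j'$. Each variable occurs in boundedly many $f_j$, so

$$\mathbb E_PF_0-\mathbb E_QF_0\lesssim H,\qquad \mathcal I(F_0)\lesssim H .$$

With (3), we get $\mathcal I(F_1)\lesssim H$.

Now apply (2) to $F_1$. Each contributing set lies in a family of a vertex of $R\cup W$. By Lemma A.1, all but $O(m)$ of these sets are cliques of deep vertices. Such a clique lies in the $G$-family of its $G$-last vertex. By (F2) and (4), the sum in (2) is therefore $O(m+H)$.

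Finally, $\mathbb E_QF=\mathrm{KL}(Q\|P')-\mathrm{KL}(Q\|P)\le H$. Altogether,

$$\mathrm{KL}(P\|P')=\mathbb E_PF\lesssim H+\sqrt{H(m+H)}\lesssim H+\sqrt{mH}. \qquad∎$$

### A.3 Proofs of Theorems 3.5 and 4.1

Constants may now also depend on $\gamma$.

**Lemma A.2.** *Let $(G,P)$ satisfy Assumption 3.1 and let $(G',P')$ be regular. If $k$ adjacencies of $G$ are missing from $G'$, then $\mathrm{KL}(P\|P')\ge\gamma k/\Delta$.*

*Proof.* In a topological order of $G'$, the chain rule gives

$$\mathrm{KL}(P\|P')\ge\sum_jI_P(X_j;X_{<j}\mid X_{pa_j'}).$$

If $j$ is the later endpoint of a missing edge, its term is at least $\gamma$. There are at least $k/\Delta$ such vertices. ∎

*Proof of Theorem 3.5.* Fix $(G',P')\in\mathcal M$ and put $z=\lambda(|G'|-|G|)$. If this network scores at least as well as the covering network $(G,\tilde P)$, then

$$\sum_{x\in E}\log\frac{p'(x)}{p(x)}\ge n(z-1).$$

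Apply Markov's inequality to $\prod_{x\in E}\sqrt{p'(x)/p(x)}$. Under $P^{\otimes n}$, the event has probability at most $\exp\big(-\tfrac n2(D_{1/2}(P,P')+z-1)\big)$.

If $D_{1/2}(P,P')+z>2h+3$, its probability under the episode law is therefore at most $e^{-n}$. A union bound over $\mathcal M$ shows that, with probability at least $1-\epsilon$,

$$D_{1/2}(P,\hat P)+\lambda(k_+-k_-)\le3(h+1). \tag{5}$$

Here $k_+$ and $k_-$ count the extra and missing adjacencies of $\hat G$. Lemma A.2, Theorem 3.3(a) and (5) give

$$k_-\lesssim\mathrm{KL}(P\|\hat P)\lesssim\sqrt{M(h+1+\lambda k_-)} .$$

Hence $k_-\lesssim\sqrt{M(h+1)}+\lambda M=2\sqrt{M(h+1)}$.

Substituting in (5) gives $k_+\lesssim\sqrt{M(h+1)}$ and $D_{1/2}(P,\hat P)\lesssim h+1$. Theorem 3.3(a) yields the remaining bounds. ∎

*Proof of Theorem 4.1.* Apply Theorem 3.5 to $E_i$ with failure probability $\epsilon/(i(i+1))$. With probability at least $1-\epsilon$, every fitted network is within $\rho$-distance $\tau/2$ of its context.

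By Theorem 3.3(a), distinct contexts are more than $2\tau$ apart. Two fitted networks are therefore within distance $\tau$ exactly when their episodes share a context. ∎

### A.4 Proof of Theorem 3.6

Put $\beta=(1-\alpha_0)/3$ and $\zeta=\beta/32$, and let $\ell\ge2$. We first build two networks on at most $10\cdot4^\ell$ variables, with total variation distance at most $3\beta$ and skeleton distance at least $\beta2^\ell/4$. No constant will depend on $\ell$.

**Step 1: A layered expander.** There is an absolute constant $d$ such that, in every dimension, some symmetric nonnegative integer matrix $A$ has row sums $d$ and norm at most $d/128$ on vectors of mean zero. A fixed power of a bounded-degree expander with loops will do [9].

Take layers $V_0,\dots,V_\ell$ with $|V_i|=2^i$. View $V_i$ as two copies of $V_{i-1}$, and join each copy to $V_{i-1}$ according to $A$. Call these the edges of *level* $i$. We count edges with multiplicity, so all degrees are at most $3d$.

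**(E)** *If a subset of a layer has density $z\le1/32$, then in each adjacent layer the vertices with more than $d/8$ edges to it have density at most $z/8$.*

To see this, let $f$ be the indicator of the subset, averaged over the two copies if the subset lies in the larger of the two layers. Then $Af/d$ has mean $z$ and variance at most $z/128^2$. The vertices in question have $Af/d>1/16$. Chebyshev's inequality bounds their density by $z/16$.

**Step 2: Forward and backward processes.** Set $T=2^{\ell+1}$. For $1\le i\le\ell$, define

$$T_i=\min(4^i,2^\ell),\qquad a_i(t)=\min\{1,\max\{0,\,2-|t|/T_i\}\}.$$

Thus $a_i(t)=1$ for $|t|\le T_i$ and $a_i(t)=0$ for $|t|\ge2T_i$. Moreover,

$$\sum_{i=1}^\ell\frac{2^i}{T_i}\le\sum_{i=1}^\ell\big(2^{-i}+2^{i-\ell}\big)\le3. \tag{6}$$

A *site* is a pair $(v,t)$ of a vertex and an integer time with $|t|\le T$. It carries a variable $y_v^t\in\{0,1\}$, and is *occupied* if $y_v^t=1$. Write $a_{uv}=a_i$ for an edge of level $i$. For a large constant $J$ to be chosen, put

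$$g_v^t=J\Big(\sum_{u\sim v}a_{uv}(t)\,y_u^t-\frac d2\Big).$$

This equals $-Jd/2$ whenever $|t|\ge T$. Let $\sigma$ be the logistic function.

- The forward law $P_0$ draws $y_v^t\sim\mathrm{Bernoulli}(\sigma(g_v^{t-1}))$ in increasing order of time.
- The backward law $P_0'$ draws $y_v^t\sim\mathrm{Bernoulli}(\sigma(g_v^{t+1}))$ in decreasing order of time.

The reflection $t\mapsto-t$ exchanges the two laws. The normalizers $1+e^{g_v^t}$ cancel in their ratio, which leaves

$$F(y):=\log\frac{p_0(y)}{p_0'(y)}=J\sum_t\sum_{(u,v):\,u\sim v}\big(a_{uv}(t)-a_{uv}(t+1)\big)\,y_u^t\,y_v^{t+1}. \tag{7}$$

Let the graph $\Sigma$ join $(u,t)$ to $(v,t+1)$ whenever $uv$ has level $i$ and $|t|,|t+1|\le2T_i$. It contains all parent relations of both processes and has degree at most $6d$.

Call a slice $V_i\times\{t\}$ *live* if $|t|\le2\cdot4^{i+1}$. Sites in all other slices are isolated in $\Sigma$. Call a set of sites *thin* if its density in every live slice is at most $\zeta$.

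**Step 3: The occupied set stays thin.** Put $\theta=e^{-Jd/4}$. Generate each $y_v^t$ by comparing an independent uniform variable on $[0,1]$ with its success probability. Call the site a *fault* if this uniform variable lies within $\theta$ of $0$ or $1$.

A site that is not a fault is empty if its log-odds are at most $-Jd/4$, and occupied if they are at least $Jd/4$.

Let $\mathcal G$ be the event that faults have density at most $\zeta/2$ in every live slice. A union bound over slices and their subsets gives

$$\Pr(\mathcal G^c)\le\sum_{i\ge0}(4^{i+2}+1)\big(2(2\theta)^{\zeta/2}\big)^{2^i}. \tag{8}$$

This tends to zero as $J\to\infty$, uniformly in $\ell$.

On $\mathcal G$, the occupied set of the forward process is thin, by induction on $t$. Indeed, a live slice reads at most two slices, both live. By (E), all but a fraction $\zeta/4$ of its sites have at most $d/4$ edges from occupied parents. These sites are occupied only if they are faults. The density is thus at most $\zeta/4+\zeta/2$.

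**Step 4: The two processes are close.** Identify a configuration with its occupied set. Its *clusters* are its connected components when sites at distance at most two in $\Sigma$ count as neighbors. Let $\Omega$ be the set of configurations whose clusters are all thin. By Step 3 and reflection,

$$P_0(\Omega)=P_0'(\Omega)\ge\Pr(\mathcal G).$$

Put $w(y)=p_0(y)/p_0(\emptyset)$, and define $w'$ likewise. Each conditional involves only sites at mutual distance at most two. Hence $w$ and $w'$ are products over clusters, and $F$ is a sum over clusters.

*Thin sets have small weight.* Let $Y$ be thin. A site with more than $d/4$ edges from parents in $Y$ has more than $d/8$ such edges from a single slice. By (E), a part of $Y$ of size $k$ in one slice accounts for at most $k/4+k/16<k/2$ such sites. So in configuration $Y$, at least half the occupied sites have log-odds at most $-Jd/4$.

In $w(Y)$, each of these sites contributes a factor at most $2\theta$. Other occupied sites contribute at most $2$, and empty sites at most $1$. With reflection, we obtain

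$$w(Y),\,w'(Y)\le\eta^{|Y|},\qquad\eta:=2\sqrt\theta. \tag{9}$$

We take $J$ large enough that $\eta<1$.

*A variance bound.* For $s\in[0,1]$, let $\mu_s\propto p_0^{1-s}p_0'^{\,s}$ on $\Omega$, and let $\psi(s)$ be the logarithm of its normalizer. Then $\psi''(s)=\mathrm{Var}_{\mu_s}F$.

Draw $y,y'$ independently from $\mu_s$, and let $K$ be a cluster of $y\cup y'$. Exchanging $y\cap K$ with $y'\cap K$ preserves $\Omega\times\Omega$, the union and the probability of the pair. It changes the sign of $F(y\cap K)-F(y'\cap K)$ and leaves the other clusters alone. Cross terms therefore vanish, and

$$2\psi''(s)=\mathbb E\big(F(y)-F(y')\big)^2=\mathbb E\sum_K\big(F(y\cap K)-F(y'\cap K)\big)^2 .$$

A fixed set $K$ of size $k$ is a cluster of $y\cup y'$ with probability at most $(3\eta)^k$. Indeed, there are $3^k$ choices of $Y=y\cap K$ and $Y'=y'\cap K$ with union $K$. For each choice, deleting $Y$ and $Y'$ is an injection into $\Omega\times\Omega$. By (9), it multiplies the probability by at least $\eta^{-k}$.

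Only clusters that contain an edge of $\Sigma$ contribute. Let $i$ be the lowest level of such an edge in $K$.

- The cluster contains a site $(v,t)$ with $v\in V_i$ and $|t|\le2T_i$. There are at most $5\cdot2^iT_i$ such sites.
- At most $(6d)^{4k}$ possible clusters of size $k$ contain a given site, as one sees by walking around a spanning tree.
- The cluster contains at most $3dk$ edges, each with coefficient at most $J/T_i$ in absolute value in (7).

Together with (6), these bounds give

$$2\psi''(s)\le\sum_{i=1}^\ell5\cdot2^iT_i\sum_{k\ge1}\big(3(6d)^4\eta\big)^k\Big(\frac{3dJk}{T_i}\Big)^2\le135\,d^2J^2\sum_{k\ge1}k^2\big(3(6d)^4\eta\big)^k .$$

Since $\eta=2e^{-Jd/8}$, this tends to zero as $J\to\infty$, uniformly in $\ell$ and $s$.

*Conclusion of the step.* We have $\psi(\frac12)\ge\frac12(\psi(0)+\psi(1))-\frac18\sup\psi''$. Therefore

$$\int\sqrt{p_0p_0'}\,d\nu\ge e^{\psi(1/2)}\ge\Pr(\mathcal G)\,e^{-\sup\psi''/8},$$

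and the right side tends to one. Recall that $\mathrm{TV}^2\le1-(\int\sqrt{p_0p_0'}\,d\nu)^2$. We can thus fix $J$, independently of $\ell$, such that

$$\mathrm{TV}(P_0,P_0')\le\beta,\qquad\Pr(\mathcal G^c)\le\zeta .$$

**Step 5: The avalanche.** Add a root variable $\xi\sim\mathrm{Bernoulli}(\beta)$ to both networks. In the backward network it has no effect. In the forward network, $\xi=1$ adds $Jd$ to the log-odds of the single site in $V_0\times\{0\}$. The resulting laws $P,P'$ satisfy $\mathrm{TV}(P,P')\le2\beta$.

Suppose $\xi=1$ and $\mathcal G$ holds. Then that site is occupied. We claim that the empty sites of $V_i\times\{i\}$ have density at most $\zeta$ for all $i\le\ell$.

For the induction step, note that $a_i(i-1)=1$. By (E), all but a fraction $\zeta/8$ of the sites have at least $7d/8$ edges from occupied parents. These sites are occupied unless they are faults, which proves the claim.

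The slice $V_\ell\times\{\ell-2\}$ contains no descendant of $\xi$, since influence moves one layer per step. By Step 3, its occupied density is at most $\zeta$ on $\mathcal G$. Hence

$$2^{-\ell}\sum_{v\in V_\ell}\mathbb E_P\big[y_v^\ell-y_v^{\ell-2}\big]\ge\beta(1-\zeta)^2-2\zeta\ge\beta/2 .$$

Each term is at most one. So the set $V^*$ of vertices whose term is at least $\beta/4$ has size at least $\beta2^\ell/4$.

**Step 6: Probes.** For $v\in V^*$, add variables $A_v,B_v\in\{\pm1\}$. Multiply both probability mass functions by

$$\tfrac14(1+A_vB_v\phi_v),\qquad\phi_v=\tfrac12\big(\sigma(g_v^{\ell-1})-y_v^{\ell-2}\big)\in[-\tfrac12,\tfrac12].$$

This extends both laws by the same kernel, so their total variation distance is unchanged. The new laws factorize as follows.

- In the forward network, $A_v$ is a uniform root and $B_v$ is a sink with conditional probability $\frac12(1+A_vB_v\phi_v)$. In particular, $A_v\to B_v$.
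- In the backward network, $A_v$ and $B_v$ are uniform roots, and the conditional of $y_v^{\ell-2}$ is multiplied by $1+A_vB_v\phi_v$. It still sums to one, because $\phi_v$ has mean zero under the original conditional. Here $A_v$ and $B_v$ are not adjacent.

Under $P$,

$$\mathbb E[A_vB_v]=\mathbb E\,\phi_v=\tfrac12\mathbb E\big[y_v^\ell-y_v^{\ell-2}\big]\ge\beta/8 .$$

Moreover, $A_v$ is uniform and independent of the collection formed by $A_vB_v$ and all variables outside this probe pair. Let $\mathsf H$ denote entropy. For every set $Z$ of other variables, Pinsker's inequality gives

$$I_P(A_v;B_v\mid X_Z)=\log2-\mathsf H(A_vB_v\mid X_Z)\ge\log2-\mathsf H(A_vB_v)\ge\beta^2/128 . \tag{10}$$

**Step 7: Margins on all other edges.** Let $\Gamma$ be the union of the two skeletons, without the pairs $A_vB_v$. Its degree is bounded in terms of $d$.

For each edge of $\Gamma$, append one extra bit to the variable at each endpoint. These two bits are uniform, agree with probability $3/4$, and are jointly independent of everything else. Pad with independent uniform bits so that all variables have the same alphabet. We do this identically under both laws.

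Let $G$ consist of $\Gamma$ and the pairs $A_vB_v$, oriented along a topological order of the forward network. Let $G'$ be $\Gamma$, oriented along a topological order of the backward network.

A pair of extra bits factorizes in either direction. Hence $(G,P)$ and $(G',P')$ are networks, and they are regular with constants independent of $\ell$. On an edge of $\Gamma$, the extra bits give conditional mutual information above $0.13$ for every conditioning set. On the probe edges, (10) still holds. Thus both networks are adjacency-faithful with margin $\beta^2/128$, and

$$\mathrm{sk}(G,G')=|V^*|\ge\beta2^\ell/4 .$$

For a fixed DAG and finite alphabets, the conditional tables that give unfaithful distributions form a Lebesgue null set [11]. An arbitrarily small perturbation therefore makes both networks faithful. By continuity, we can keep the margin $\gamma=\beta^2/256$, half the previous value of $\delta$, and $\mathrm{TV}(P,P')\le3\beta$. The last bound means that

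$$\int\min(p,p')\,d\nu\ge\alpha_0 .$$

The number of variables is at most $(2^{\ell+1}-1)(2T+1)+1+2^{\ell+1}\le10\cdot4^\ell$.

**Step 8: General $M$ and $\alpha$.** Put

$$k=\min\big\{\lfloor\log\alpha/\log\alpha_0\rfloor,\ \lfloor M/160\rfloor\big\}\ge1 .$$

Since $\log(1/\alpha)\le M$, the number $k$ is at least a constant multiple of $\log(1/\alpha)$. Let $\ell\ge2$ be maximal with $10\cdot4^\ell\le M/k$.

Take $k$ independent copies of each network, and add isolated uniform variables to reach $M$. Regularity, the margin and faithfulness are preserved. The resulting pair satisfies

$$\int\min(p,p')\,d\nu\ge\alpha_0^k\ge\alpha,\qquad \mathrm{sk}(G,G')\ge\frac{\beta k2^\ell}4\ge\frac\beta4\sqrt{\frac{Mk}{40}} .$$

All differing adjacencies belong to $G$. Lemma A.2 therefore gives a lower bound of the same order for $\mathrm{KL}(P\|P')$.

Finally, keep a row $x$ with probability $\min\{1,p'(x)/p(x)\}$ under $P$, and with probability $\min\{1,p(x)/p'(x)\}$ under $P'$. Both rules keep at least a fraction $\alpha$, and both produce the density proportional to $\min(p,p')$. ∎
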